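# Which priors allow the simulation of point processes given noisy observations?

Claude

*Autonomous unpublished manuscript*

SUMMARY

A planar point process is observed after thinning, Gaussian displacement, censoring and the addition of Poisson ghost points. We ask for which repulsive priors the posterior can be sampled efficiently, whatever the data. Consider the pairwise interaction functions $1-\varepsilon g$, $0<\varepsilon<1$, where the shape $g$ has finite range and satisfies mild regularity conditions. If $g$ is positive definite, the usual birth-and-death process has a spectral gap bounded below uniformly in the window and the data, and gives approximate samples in polynomial time. If $g$ is not positive definite, then for all small $\varepsilon$ there is no polynomial-time sampler, exact or approximate, unless NP = RP. This negative result concerns worst-case windows and data. It holds for any fixed activity and noise parameters, and it covers every Strauss prior with interaction parameter strictly between 0 and 1. The positive result extends to interactions of infinite range and to determinantal priors.

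*Some key words:* Bayesian inference; Birth-and-death process; Computational complexity; Noise; Point process; Positive definite function; Strauss process.

## 1. INTRODUCTION

A map of trees made from an aerial photograph misses some trees, misplaces the others, and shows a few that do not exist. Lund & Rudemo (2000) derived the likelihood for such data. Lund & Thönnes (2000) combined it with a repulsive prior and sampled the posterior exactly, by dominated coupling from the past. Their algorithm coped with a nearly hard core Strauss prior and with some logistic priors, but not with the most strongly interacting ones. We ask which priors admit a sampler that works for every data set. The answer turns out to depend on the shape of the interaction, and making the interaction weak does not help.

Efficient sampling of a repulsive prior is well understood at low activity (Michelen & Perkins, 2022). Kondratiev et al. (2013) proved a spectral gap for its birth-and-death process, which holds at every activity if $1-H$ is positive definite, where $H$ is the interaction function. Göbel et al. (2026) deduced spatial mixing and efficient algorithms. These results do not give a bound for the posterior. Clustered observations make the effective activity arbitrarily large, and the rule that an observation has at most one source is a second interaction.

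Discrete problems with two interactions of this kind have recently become accessible (OpenAI, 2026; Chen & Liu, 2026). Chen & Liu treat products of two weights which satisfy a curvature condition, and their work leads one to expect polynomial-time sampling when $1-H$ is positive definite. We prove a sharper statement for the birth-and-death process itself. Its relaxation time is at most $1+\beta p/\alpha$, where $\beta$ is the prior activity, $p$ the detection probability and $\alpha$ the ghost intensity. The number and positions of the observations do not enter.

Our main result goes in the other direction. If the potential $-\log H$ is bounded, of finite range, suitably regular and not positive definite, then worst-case posterior sampling is impossible in polynomial time unless NP = RP. Mean-field theory predicts that such potentials form clusters at high density (Likos et al., 2001). We show that any failure of positive definiteness, however slight, can be used to build a bistable arrangement of points, and that copies of it can be wired together in the plane. Bistable gadgets are a standard source of hardness on graphs (Sly, 2010; Goldberg et al., 2015). Chen & Liu also show that their curvature condition cannot be relaxed over the class of all weights. We know of no earlier hardness theorem for a fixed pair potential in the continuum. Since $1-H$ and $-\log H$ agree to first order for weak interactions, our two results combine into a classification of shapes.

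Section 2 specifies the model and the simulation problem, and Section 3 proves the spectral gap. We construct the bistable gadgets in Section 4 and prove hardness in Section 5. Section 6 gives the classification, with examples and limitations.

## 2. THE POSTERIOR MODEL

### 2·1 *The degradation model*

The true pattern lies in a bounded Borel set $A\subset\mathbb R^2$ of area $|A|$. Each true point $\xi$ is retained with probability $p\in(0,1]$ and then moved according to the density $k(\cdot\mid\xi)$ of $N(\xi+\mu,\Sigma)$, with $\Sigma$ nonsingular. Points which leave $A$ are lost, and a Poisson process of intensity $\alpha>0$ is added. We write $\theta=(p,\alpha,\mu,\Sigma)$ and denote the observations by $y_1,\dots,y_n$. A point at $\xi$ goes unobserved with probability
$$l(\xi)=1-p+p\int_{A^c}k(y\mid\xi)\,dy .$$

### 2·2 *The prior model*

The prior has density proportional to $\beta^{n(x)}G(x)$ with respect to a unit rate Poisson process, where $n(x)$ counts the points of $x$. We assume $G(\emptyset)=1$ and $0\le G(x\cup\xi)\le G(x)$. A pairwise interaction prior has
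$$G(x)=\prod_{i<j}H(\|x_i-x_j\|),\qquad 0\le H\le1 .$$

A bounded function $f$ on $[0,\infty)$ is called *positive definite* if
$$\iint f(\|\xi-\zeta\|)\psi(\xi)\psi(\zeta)\,d\xi\,d\zeta\ge0$$
for all bounded measurable $\psi$ with bounded support in $\mathbb R^2$. Section 3 uses the following condition, a version of that of Kondratiev et al. (2013).

**(P)** Whenever $G(x)>0$, the kernel
$$K_x(\xi,\zeta)=G(x\cup\xi)G(x\cup\zeta)-G(x)G(x\cup\xi\cup\zeta)$$
is nonnegative, and is positive definite in the same integral sense.

For a pairwise prior, $K_x(\xi,\zeta)=G(x\cup\xi)G(x\cup\zeta)\{1-H(\|\xi-\zeta\|)\}$. Hence (P) holds if $1-H$ is positive definite. For a determinantal prior, $G(x)=\det\{\mathcal C(x_i,x_j)\}$, where $\mathcal C$ is a covariance function with $\mathcal C(\xi,\xi)\le1$. Then $K_x(\xi,\zeta)=G(x)^2\mathcal C_x(\xi,\zeta)^2$, where $\mathcal C_x$ is the conditional covariance given $x$. Thus (P) holds by the Schur product theorem.

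### 2·3 *The posterior density*

Give a true point the mark $j$ if it is the source of $y_j$, and the mark 0 if it is unobserved. Define measures on $A$ by
$$w_0(d\xi)=\beta\,l(\xi)\,d\xi,\qquad w_j(d\xi)=\kappa\,k(y_j\mid\xi)\,d\xi\quad(1\le j\le n),\qquad \kappa=\beta p/\alpha .$$
The posterior $\pi$ of Lund & Thönnes (2000, equation (2)) can be described as follows. Take a marked Poisson process with intensities $w_j$, reweight it by $G$, and condition on no mark $j\ge1$ occurring twice. Each $w_j$ with $j\ge1$ has mass at most $\kappa$, so the total mass is at most $W=\beta|A|+n\kappa$.

### 2·4 *The simulation problem*

Fix the prior and $\theta$, with rational parameters. An instance consists of:

1. a window $A$ which is a finite union of squares;
2. distinct observations in $A$;
3. a list of test squares and a tolerance $\eta$.

All coordinates are rational. The task is to produce the numbers of true points in the test squares, with a joint law within total variation distance $\eta$ of the posterior law. The problem is *tractable* if a randomized algorithm solves it in expected time polynomial in the input length, $|A|$ and $1/\eta$. A perfect sampler with polynomial expected running time would be such an algorithm.

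We call a function $f\ge0$ on $[0,\infty)$ *regular* if it has the following properties. It is bounded, has bounded support and satisfies $f(0)>0$. It is locally Lipschitz outside a finite set of positive *breakpoints*. Finally, it can be evaluated at rational arguments to any number of digits in polynomial time.

## 3. POSITIVE DEFINITE INTERACTIONS

### 3·1 *The target birth-and-death process*

We use the process of Lund & Thönnes (2000, §3·3). Points die at unit rate. A point with mark $j$ is born at rate $w_j(d\xi)G(x\cup\xi)/G(x)$, provided that $j=0$ or $y_j$ is unmatched. The process is reversible for $\pi$, with Dirichlet form
$$\mathcal E(F)=E\sum_{\xi\in X}\{F(X\setminus\xi)-F(X)\}^2 .$$
Its spectral gap is the infimum of $\mathcal E(F)/\operatorname{var}(F)$ over bounded nonconstant $F$.

### 3·2 *An auxiliary process*

Suppose for now that $w_0=0$. Let $w_1,\dots,w_n$ be any measures with bounded densities and masses at most $\kappa$. A state is a vector $X=(X_1,\dots,X_n)$, where $X_j=o$ means that $y_j$ is a ghost. The symbol $o$ is ignored when evaluating $G$. With $\nu_j=\delta_o+w_j$ and $\nu=\prod_j\nu_j$, we have $\pi(dX)=G(X)\nu(dX)/\Xi$ for a constant $\Xi$.

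Write $\nabla_{j\xi}F(X)$ for the change in $F$ when $X_j$ is replaced by $\xi\in A\cup\{o\}$, and define
$$\mathcal MF(X)=\sum_j\int\frac{G(X\cup\xi)}{G(X)}\,\nabla_{j\xi}F(X)\,\nu_j(d\xi).$$
In this process a moving point is repelled by its own former position, as well as by the other points. The factor $G(X\cup\xi)$ is symmetric in $X_j$ and $\xi$. Therefore $\mathcal M$ is a bounded self-adjoint operator on $L^2(\pi)$, with Dirichlet form
$$\mathcal D(F)=\frac1{2\Xi}\sum_j\iint G(X\cup\xi)\{\nabla_{j\xi}F(X)\}^2\,\nu(dX)\,\nu_j(d\xi).$$
We estimate its gap by the symmetrization method of Boudou et al. (2006).

LEMMA 1. *Under* (P), *every bounded $F$ satisfies*
$$\operatorname{var}(F)\le\mathcal D(F)\le(1+\kappa)\,\mathcal E(F).$$

*Proof.* Apply (P) to $\psi(\xi)=\sum_j\nabla_{j\xi}F(X)\,dw_j/d\xi$, noting that $K_X(o,\cdot)=0$. This gives
$$\Xi\,E\{(\mathcal MF)^2\}\ \ge\ \sum_{i,j}\iiint G(X\cup\xi\cup\zeta)\,\nabla_{i\xi}F\;\nabla_{j\zeta}F\;\nu(dX)\,\nu_i(d\xi)\,\nu_j(d\zeta).\tag{1}$$

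Consider a term with $i\ne j$. The measure, including the factor $G$, is invariant under exchanging $X_i$ with $\xi$, and under exchanging $X_j$ with $\zeta$. Let $F_{00},F_{10},F_{01},F_{11}$ be the values of $F$ after neither exchange, the first, the second and both. The average of $\nabla_{i\xi}F\,\nabla_{j\zeta}F$ over these four symmetries is
$$\tfrac14(F_{11}-F_{10}-F_{01}+F_{00})^2\ge0 .$$

When $i=j$, the measure is invariant under all permutations of $(X_j,\xi,\zeta)$. Let $F_0,F_1,F_2$ be the values of $F$ with these three choices of $j$th coordinate. Since
$$2(F_1-F_0)(F_2-F_0)=(F_1-F_0)^2+(F_2-F_0)^2-(F_1-F_2)^2,$$
the term equals half the integral of $(F_1-F_0)^2$. Retaining only the atom $\zeta=o$ leaves the $j$th term of $\Xi\,\mathcal D(F)$.

Thus $E\{(\mathcal MF)^2\}\ge\mathcal D(F)$, so the spectrum of $-\mathcal M$ avoids $(0,1)$. If $\mathcal D(F)=0$, then deleting a point almost surely leaves $F$ unchanged, and $F$ is constant. This proves the first inequality.

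For the second, fix $j$ and the other coordinates $x$, with $G(x)>0$. Put $\phi(\xi)=F(x,\xi)-F(x,o)$. The measure $\varrho(d\xi)=G(x\cup\xi)\nu_j(d\xi)/G(x)$ has mass at most $1+\kappa$. As $K_x\ge0$, the corresponding contribution to $\Xi\,\mathcal D(F)$ is at most
$$\tfrac12G(x)\iint\{\phi(\xi)-\phi(\zeta)\}^2\varrho(d\xi)\varrho(d\zeta)\le(1+\kappa)\int G(x\cup\xi)\,\phi(\xi)^2\,w_j(d\xi).$$
Integrating over $x$ and summing over $j$ gives $(1+\kappa)\,\Xi\,\mathcal E(F)$. □

### 3·3 *The spectral gap*

THEOREM 1. *Suppose that the prior satisfies* (P). *For every window, data set and $\theta$, the target process has spectral gap at least*
$$\frac{\alpha}{\alpha+\beta p}.$$
*Started from the empty pattern, it is within total variation distance $\eta$ of $\pi$ at time $(1+\kappa)\{W/2+\log(1/\eta)\}$. It can be simulated by proposing births at total rate $W$.*

*Proof.* Replace the mark 0 by $L$ further marks, each of which has measure $w_0/L$ and may occur only once. For large $L$, Lemma 1 applies. Now relabel the further marks as 0. The resulting pattern has density relative to $\pi$ proportional to $\prod_{i<n_0}(1-i/L)_+$, where $n_0$ counts the points marked 0. This product increases to 1 with $L$. Dominated convergence therefore gives $\operatorname{var}(F)\le(1+\kappa)\mathcal E(F)$ under $\pi$.

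We have $\pi(\emptyset)\ge e^{-W}$. The usual $L^2$ estimate then bounds the distance at time $T$ by $e^{W/2-T/(1+\kappa)}$. Finally, births are obtained by thinning uniform proposals of rate $\beta|A|$, together with Gaussian proposals of rate $\kappa$ for each observation. □

## 4. INTERACTIONS WHICH ARE NOT POSITIVE DEFINITE

### 4·1 *The site model*

Throughout Sections 4 and 5, $H=e^{-\Phi}$, where $\Phi$ is regular and not positive definite. Let $\Phi_0=\Phi(0)$, and let $R$ be the least number beyond which $\Phi$ vanishes almost everywhere. Changing $\Phi$ at breakpoints does not alter the prior, so we may assume that $\Phi(r)=0$ for all $r>R$.

For a finite set of *sites* $Z\subset\mathbb R^2$, write $\Phi$ also for the matrix $\{\Phi(\|z-z'\|)\}$. Given $t\in\mathbb R^Z$, put
$$Q_t(u)=t\cdot u-\tfrac12u^{\rm T}\Phi u,\qquad u\in[0,\infty)^Z .$$
Confine the points to the sites, and give site $z$ the activity $a_z=\exp(ht_z-\Phi_0/2)$, where $h$ is a large integer. The vector $N$ of counts then has weight
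$$V(N)=\exp\{h^2Q_t(N/h)\}\Big/\prod_zN_z!\,.\tag{2}$$
We call this the *site model*. The entries of $\Phi$ are nonnegative, so $Q_t(u)\le t\cdot u-\Phi_0\|u\|^2/2$ and $Q_t$ attains its maximum. For $t\ge0$, every maximizer satisfies
$$\partial_zQ_t(u)\le0,\qquad u_z\,\partial_zQ_t(u)=0,\qquad u_z\le t_z/\Phi_0 .\tag{3}$$

### 4·2 *Switches*

Suppose that at least one site is designated a *signal*, and that each signal has a sign. A pair $(t,u)$ is *in state* $s\in\{+,-\}$ if

1. $u_z>0$ for every signal $z$ of sign $s$;
2. $\partial_zQ_t(u)<0$ for every signal $z$ of sign $-s$.

By (3), a maximizer cannot be in both states, and in state $s$ it vanishes at the signals of sign $-s$.

A *switch* is such a set of sites together with two vectors $t^+,t^-$ having positive entries. We require that, for every $t$ on the segment joining them, each maximizer of $Q_t$ is in one of the two states, and that it is in state $s$ when $t=t^s$.

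The pairs $(t,u)$ with $t$ on the segment and $u$ a maximizer form a compact set. Hence the defining inequalities hold with a common margin $b>0$ on a neighbourhood of this set. In particular, they survive small changes in $t^\pm$, and we may take these vectors to be rational.

LEMMA 2. *There is a rational $r_0\in(R/\surd2,R)$, not a breakpoint, with $J=\Phi(r_0)>0$ and with the following properties.*

1. *There is a switch, called the core, whose only signal is at the origin and whose other sites have first coordinate at most $-r_0$. Its sites are rational, and no distance between them is a breakpoint.*
2. *Let $z$ be a signal of sign $s$ in any switch. Let $z'$ be at distance $r_0$ from $z$ and at distance greater than $R$ from every other site. Adding $z'$ as a signal of sign $-s$ gives a switch, for suitable $t^\pm$.*

*Proof.* Suppose that the matrix $\Phi$ were positive semidefinite for almost every $L$-tuple of sites, for every $L$. Average
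$$L^{-2}\sum_{i,j}\psi(z_i)\psi(z_j)\Phi(\|z_i-z_j\|)$$
over independent uniform sites and let $L\to\infty$. This would show that the function $\Phi$ is positive definite.

Hence some finite set of sites, with no distance a breakpoint, has a matrix which is not positive semidefinite. By continuity we may take these sites rational. Let $Z_0$ be a minimal subset with this property, and choose $v\in\mathbb R^{Z_0}$ with $v^{\rm T}\Phi v<0$.

Let $z_1\in Z_0$ have the largest first coordinate, and put $z_0=z_1+(r_0,0)$. For every other $z\in Z_0$,
$$\|z_0-z\|^2\ge r_0^2+\|z_1-z\|^2 .$$
By the definition of $R$, we can choose $r_0$ as stated and so close to $R$ that all these distances exceed $R$. Translate $z_0$ to the origin and make it a signal of sign $+$.

Let $\mathbf1$ be the indicator vector of $Z_0$. Set $t_{z_0}=J$ and $t_z=(\Phi\mathbf1)_z$ for $z\in Z_0\setminus\{z_1\}$. We claim that, whatever the value of $t_{z_1}$, no maximizer has $u_{z_1}=1$.

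Such a maximizer would have $u_{z_0}=0$. On the slice $u_{z_1}=1$, $u_{z_0}=0$, the function $Q_t$ is concave by the minimality of $Z_0$, and it is stationary at $\mathbf1$. Thus $\mathbf1$ would also be a maximizer. But for small $\delta>0$,
$$Q_t(\mathbf1+\delta v)+Q_t(\mathbf1-\delta v)=2Q_t(\mathbf1)-\delta^2v^{\rm T}\Phi v>2Q_t(\mathbf1),$$
which is a contradiction.

Now $\partial_{z_0}Q_t(u)=J(1-u_{z_1})-\Phi_0u_{z_0}$. So a maximizer is in state $+$ if $u_{z_1}<1$, and in state $-$ if $u_{z_1}>1$. By (3), the first case holds when $t_{z_1}=\Phi_0/2$. The second holds when $t_{z_1}$ is large, since the other coordinates of $u$ stay bounded. These two choices define $t^+$ and $t^-$, and part 1 follows.

For part 2, extend $t^\pm$ by $t_{z'}=\delta$. When $\delta=0$, the maximizers are the old ones with $u_{z'}=0$. For small $\delta>0$ they therefore satisfy the old requirements with margin $b$. Take also $\delta<Jb$. In state $s$ we have $\partial_{z'}Q_t\le\delta-Jb<0$. In state $-s$ we have $u_z=0$, and so $u_{z'}=\delta/\Phi_0>0$. □

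### 4·3 *Balancing a switch*

The reduction needs the odds of the two states to be prescribed accurately. For constants $c,C>0$, let $S_s$ be the event that

1. $N_z\ge ch$ for every signal of sign $s$;
2. $N_z=0$ for every signal of sign $-s$;
3. no count exceeds $Ch$.

LEMMA 3. *Fix a switch and a rational $\rho>0$. There are $c,C>0$ such that, for every large $h$, we can compute in time $e^{O(h)}$ a vector $t$ on the segment for which*
$$\operatorname{pr}(S_+\cup S_-)\ge1-e^{-ch},\qquad\left|\frac{\operatorname{pr}(S_+)}{\operatorname{pr}(S_-)}-\rho\right|\le e^{-ch}.$$

*Proof.* Rounding $h$ times a maximizer shows that the sum of the weights (2) is at least $\exp\{h^2\max Q_t-O(h\log h)\}$. Fix $\delta>0$. The quadratic upper bound on $Q_t$ then gives
$$Q_t(N/h)\ge\max Q_t-\delta$$
except with probability $\exp(-c_\delta h^2)$, for some $c_\delta>0$ and uniformly along the segment. If $\delta$ is small, compactness shows that on this event $N/h$ is bounded and $(t,N/h)$ is in one of the states with margin $b$. The state is $s$ if $t=t^s$.

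Suppose that the state is $s$ and that $N_z\ge1$ for a signal $z$ of sign $-s$. With $e_z$ the unit vector at $z$,
$$\frac{V(N)}{V(N-e_z)}=\frac{\exp\{h\,\partial_zQ_t(N/h)+\Phi_0/2\}}{N_z}\le e^{-bh+\Phi_0/2}.$$
The map $N\mapsto N-e_z$ is injective, so these vectors have total probability $O(e^{-bh})$. This proves the first inequality along the whole segment. It also shows that the odds tend to infinity at $t^+$ and to zero at $t^-$.

The odds are a ratio of two sums of $O(h^{|Z|})$ explicit terms. Their logarithm has derivative $O(h^2)$ along the segment. A search through $\lceil e^h\rceil$ equally spaced points of the segment therefore finds the required $t$. □

## 5. HARDNESS OF POSTERIOR SIMULATION

### 5·1 *Networks of switches*

The hard core law on a graph $\Gamma$ gives each independent set $I$ a probability proportional to $\Lambda^{|I|}$. We fix $\Lambda=312$ and write $\Xi_\Gamma$ for the normalizing constant.

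Goldberg et al. (2015, Corollary 2) prove that, unless NP = RP, there is no fully polynomial randomized approximation scheme for $\Xi_\Gamma$ on planar graphs of maximum degree at most 4. This class is closed under deleting vertices. By the standard reduction of counting to sampling (Jerrum et al., 1986), the hard core law on such graphs then cannot be sampled within distance $\eta$ in time polynomial in $|\Gamma|$ and $1/\eta$. We now encode that law in a site model.

*Gadgets.* Divide a square lattice of spacing $21r_0$ into square blocks of a large fixed size. In each block, remove a central square of lattice vertices and fix a spanning tree of the remaining ones. Put a copy of the core in the hole, with its signal at a lattice vertex. The hole is taken so large that the core is more than $R$ away from the tree.

Join the signal to the tree by a horizontal segment running to the right. Place sites at spacing $r_0$ along this segment and along the tree. Since $\surd2\,r_0>R$, only consecutive sites on the segment and the tree interact. Repeated use of Lemma 2 produces a switch in which these sites are signals of alternating sign. We call it a *gadget*.

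*Links.* Take a lattice edge joining two adjacent blocks, and extend each of the two trees ten steps along it. The two ends $z,z'$ are then at distance $r_0$, and they form a *link*.

The sign of either end can be reversed. To do this, replace the fourth, fifth and sixth steps of its extension by four steps along the equal sides of a triangle with sides $2r_0,2r_0,3r_0$. Sites of the extension which are not consecutive remain at least $3r_0/2>R$ apart. Thus a link can be given any *type* $(s,s')$, the pair of signs of its ends, and Lemma 2 still applies to each gadget.

Different gadgets interact only through links, each of which contributes the factor $\exp(-JN_zN_{z'})\le1$. Call a gadget *good*, with state $s$, if its counts lie in $S_s$, and *bad* if they lie in neither event. A link between good gadgets is *violated* if their pair of states equals its type. Its factor is then at most $\exp(-Jc^2h^2)$, and otherwise the factor is exactly 1.

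*The network.* A planar graph $\Gamma$ of maximum degree at most 4 can be drawn in polynomial time on a grid of side $O(|\Gamma|)$, with its edges as internally disjoint grid paths (Tamassia & Tollis, 1989). Cut one grid edge from each path. What remains is one tree for each vertex of $\Gamma$, rooted at that vertex.

Identify grid points with blocks, and put a gadget at every point of these trees. Then proceed as follows.

1. Along each tree edge, put two links, of types $(+,-)$ and $(-,+)$.
2. Along each cut edge, put one link of type $(+,+)$.
3. Balance each gadget in isolation by Lemma 3, with $\rho=\Lambda$ at the roots and $\rho=1$ elsewhere.

There are $m=O(|\Gamma|^2)$ gadgets, of finitely many kinds. All constants can therefore be chosen independently of $\Gamma$.

LEMMA 4. *Let $h$ be large, with $me^{-ch}\le1$. In the site model on the network, consider the set of vertices of $\Gamma$ whose root gadget is good with state $+$. Its law is within $O(me^{-ch})$ of the hard core law.*

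*Proof.* The site model is the product of the laws of the isolated gadgets, reweighted by the link factors. Divide all weights by the product of the probabilities $\operatorname{pr}(S_-)$, each of which is bounded away from zero.

A *defect* is a bad gadget or a violated link. Without defects, the state is constant on each tree, and the trees in state $+$ form an independent set $I$. The total weight corresponding to $I$ is $\Lambda^{|I|}\{1+O(me^{-ch})\}$.

Now prescribe a set of $d\ge1$ defects. Each contributes a factor $O(e^{-ch})$. They touch at most $2d$ trees, and removing them divides those trees into at most $4d$ pieces, on each of which the state is constant. The untouched trees in state $+$ still form an independent set. So the total weight with exactly these defects is at most
$$\{O(e^{-ch})\}^d\,2^{4d}\Lambda^{2d}\,\Xi_\Gamma\le(C'e^{-ch})^d\,\Xi_\Gamma$$
for a constant $C'$. There are at most $5m$ possible defects. Summing over nonempty sets of them gives at most
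$$\{(1+C'e^{-ch})^{5m}-1\}\,\Xi_\Gamma=O(me^{-ch})\,\Xi_\Gamma .\qquad\square$$

### 5·2 *From sites to observations*

Let $Z$ now be the set of sites of the network, so that $|Z|=O(m)$. Put $w=\sum_{j\ge0}w_j$.

LEMMA 5. *Let $\delta$ be smaller than a constant depending only on the gadgets. Suppose that each $z\in Z$ lies in a square $B_z\subset A$ of side at most $\delta$, and that, with $B=\bigcup_zB_z$,*
$$\left|\frac{w(B_z)}{a_z}-1\right|\le\delta,\qquad w(A\setminus B)\le\delta,\qquad \frac{dw_j}{dw}\le\delta\ \text{ on }B\quad(j\ge1).\tag{4}$$
*Then the posterior law of the counts in the squares $B_z$ is within $O(\delta m^2h^2+me^{-h})$ of the site model.*

*Proof.* Let $X'$ be a Poisson process of intensity $w$ reweighted by $G$. Mark its points independently, with probabilities $dw_j/dw$. The posterior is the law of this marked process given that no mark $j\ge1$ is repeated.

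Since $G$ decreases when points are added, $X'$ has a point outside $B$ with probability at most $\delta$. Condition on there being none. Every distance between sites either is one of finitely many numbers near which $\Phi$ is Lipschitz, or exceeds $R$ by a fixed amount. So the count vector $N$ has weight
$$V(N)\exp\Big[O\Big\{\delta\Big(\sum_zN_z\Big)^2\Big\}\Big].$$

Both here and in the site model, the interaction among the points at $z$ gives
$$\operatorname{pr}(N_z=i+1)\le2a_ze^{-i\Phi_0/2}\operatorname{pr}(N_z=i).$$
As $\log a_z=O(h)$, all counts are $O(h)$ except with probability $O(me^{-h})$. Given this event, the two laws are within $O(\delta m^2h^2)$.

By (4), two given points share a nonzero mark with probability at most $\delta$. Conditioning on no repeated mark therefore costs a further $O(\delta m^2h^2)$. □

### 5·3 *The hardness theorem*

THEOREM 2. *Suppose that $-\log H$ is regular and not positive definite, and fix any $\beta>0$.*

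1. *For every $\theta$, the simulation problem is not tractable unless* NP = RP.
2. *For every $\alpha>0$, the same is true when the window must be a single square, if $p=1$, $\mu=0$ and $\Sigma$ is $n^{-2}$ times the identity.*
3. *For every $\theta$, the infimum of the spectral gap of the target process over windows and data sets is zero.*

*Proof.* Given $\Gamma$ and $\eta$, build the network with $h=\lceil C_1\log(2m/\eta)\rceil$, where $C_1$ is a large constant. We construct instances of size $e^{O(h)}$ which satisfy (4), with $\log(1/\delta)$ a fixed positive multiple of $h$. By Lemmas 4 and 5, a sampler for these instances gives a polynomial-time sampler for the hard core law, with error $O(\eta)$. This implies NP = RP.

1. Put $\delta=e^{-h}$ and $M=\lceil e^{C_2h}\rceil$. Define $k_z=\sum_{z'\in Z}k(z'\mid z)$, which is at least the positive constant $k(z\mid z)$. Choose a rational square $B_z\ni z$ whose area is $a_z/(\kappa Mk_z)$, up to relative error $\delta/2$. If the constant $C_2$ is large, all sides are at most $\delta^3$.

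   Let $A=B$, and put $M$ distinct observations in each square. Since $k$ is Lipschitz and $m\le1/\delta$, the density of $w$ on $B_z$ is
   $$\kappa M\{k_z+O(\delta^2)\}+O(1).$$
   Also $dw_j/dw=O(1/M)$ for $j\ge1$. Hence (4) holds for large $h$, with $n=O(mM)$ observations.

2. The entries of $t^\pm$ are positive, so there is $c'>0$ such that all $a_z\ge e^{2c'h}$ for large $h$. Put $\delta=e^{-c'h}$, and take $C_1$ so large that $m\le\delta^{-1/2}$. Let $B_z\ni z$ be a rational square with side between $\delta/2$ and $\delta$. Let $A$ be a square of side $O(m)$ containing all the $B_z$.

   Put $\lceil a_z/\kappa\rceil$ distinct observations within distance $n^{-3}$ of the centre of $B_z$, where $n$ is their total number. Then $n\ge\delta^{-2}/\kappa$. The mass which an observation's measure $w_j$ puts outside its own square is therefore exponentially small in $n$. The measure $w_0$ comes only from censoring and has mass $O(m/n)=o(\delta)$. These estimates give the first two conditions in (4).

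   For two observations in the same square, the logarithms of their densities differ by $O(m/n)$ throughout $A$. Thus $dw_j/dw=O(\delta^2)$, which gives the third condition.

3. Apply the construction of part 1 to a single gadget with $\rho=1$. Let $N_z$ be the posterior count in the square of one signal, and put $F=\min(N_z,ch)$. Each of the values $0$ and $ch$ has probability $1/2+o(1)$, so $\operatorname{var}(F)$ is of order $h^2$. A death changes $F$ by at most 1, and only if it occurs in $B_z$ while $N_z<ch+1$. Hence $\mathcal E(F)\le ch+1$, and the gap is $O(1/h)$. □

## 6. RESULTS AND DISCUSSION

### 6·1 *The classification*

THEOREM 3. *Let $g$ be regular, with values in $[0,1]$. Fix any $\beta>0$ and $\theta$, and consider the priors with $H=1-\varepsilon g$, for rational $\varepsilon\in(0,1)$.*

1. *If $g$ is positive definite, then for every $\varepsilon$ the spectral gap is at least $\alpha/(\alpha+\beta p)$ for all windows and data sets, and the simulation problem is tractable.*
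2. *If $g$ is not positive definite, then for all sufficiently small $\varepsilon$ there is no uniform positive lower bound on the gap, and the problem is not tractable unless* NP = RP.

*Proof.* In the first case Theorem 1 applies, and gives a sampler with polynomially many proposed births in expectation. A positive definite function which is Lipschitz at the origin agrees almost everywhere with a Hölder continuous function. So working to polynomially many digits changes each decision of the sampler with exponentially small probability.

In the second case, $-\log(1-\varepsilon g)$ is regular, and $-\varepsilon^{-1}\log(1-\varepsilon g)\to g$ uniformly as $\varepsilon\to0$. A test function which shows that $g$ is not positive definite therefore does the same for $-\log(1-\varepsilon g)$ when $\varepsilon$ is small. Now apply Theorem 2. □

### 6·2 *Examples*

*Strauss priors.* Here $H(r)=\gamma$ for $r<R$, and $H(r)=1$ otherwise. The potential is a multiple of the indicator of a disc, whose Fourier transform changes sign. Thus Theorem 2 applies for every $0<\gamma<1$, every $R$ and every $\beta$.

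*Truncated powers.* For $\tau>0$, the function $g(r)=(1-r/R)_+^\tau$ is positive definite in the plane exactly when $\tau\ge3/2$ (Golubov, 1981). So for rational $\tau$, assuming NP ≠ RP, the whole family $1-\varepsilon g$ is tractable exactly when $\tau\ge3/2$.

*Logistic priors.* For $H(r)=1/\{1+e^{-\phi(r-R)}\}$, put $q=e^{\phi R}$ and suppose that $q\le1/2$, that is, $H(0)\ge2/3$. Expanding $1-H$ in exponentials shows that its Fourier transform at frequency $\omega$ is
$$2\pi\sum_{i\ge1}(-1)^{i-1}\frac{q^i\,i\phi}{(i^2\phi^2+\|\omega\|^2)^{3/2}} .$$
The terms decrease in absolute value, so the sum is nonnegative and Theorem 1 applies. This covers the prior with $H(0)=0.8$ in Lund & Thönnes (2000, §7·2). Their parameters give $\kappa\approx3.65$, and hence a relaxation time below 4.7 for every data set.

### 6·3 *Discussion*

Theorem 1 concerns approximate sampling, and it does not make the coupling of Lund & Thönnes fast. Suppose that $H\le\gamma<1$ at all distances occurring in $A$, as holds for a logistic prior.

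While their minimal process is empty, their maximal process equals the dominating process. A proposed birth then enters the minimal process with probability at most $\gamma^L$, where $L$ counts the observations with a point assigned to them in the dominating process. With or without synchronized deaths, the observations have such a point independently, with probabilities at least $\kappa_j/(1+\kappa_j)$, where $\kappa_j=w_j(A)$. Coalescence requires either a birth in the minimal process or an empty dominating process at time 0. A run of length $T$ therefore coalesces with probability at most
$$(1+WT)\prod_{j=1}^n\frac{1+\gamma\kappa_j}{1+\kappa_j}.$$
In a fixed window the product is exponentially small in $n$. So slow coalescence can occur even when the target process has a uniform spectral gap.

Theorem 2 says that no algorithm can be efficient on all data, unless NP = RP. The data it uses are heavily clustered and very unlikely under the model, and it says nothing about typical data. Its proof also shows that the prior itself is hard to sample on unions of squares when $\beta$ is part of the input, written in unary: in Lemma 5, take no observations, $w(d\xi)=\beta\,d\xi$ with $\beta$ large, and squares of area about $a_z/\beta$.

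Three cases remain open. The first is hardness on square windows with fixed noise parameters. The second is hardness for potentials which are unbounded or of infinite range, such as the more strongly repulsive logistic priors. The third is the status of an individual interaction for which $-\log H$ is positive definite but $1-H$ is not.

## REFERENCES

BOUDOU, A.-S., CAPUTO, P., DAI PRA, P. & POSTA, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* **232**, 222–258.

CHEN, X. & LIU, K. (2026). An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

GÖBEL, A., JENSSEN, M., MICHELEN, M., PAPPIK, M., PERKINS, W. & SCHILLER, L. (2026). Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.

GOLDBERG, L. A., JERRUM, M. & MCQUILLAN, C. (2015). Approximating the partition function of planar two-state spin systems. *J. Comput. System Sci.* **81**, 330–358. arXiv:1208.4987.

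GOLUBOV, B. I. (1981). On Abel–Poisson type and Riesz means. *Anal. Math.* **7**, 161–184.

JERRUM, M. R., VALIANT, L. G. & VAZIRANI, V. V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* **43**, 169–188.

KONDRATIEV, Y., KUNA, T. & OHLERICH, N. (2013). Spectral gap for Glauber type dynamics for a special class of potentials. *Electron. J. Probab.* **18**, no. 42.

LIKOS, C. N., LANG, A., WATZLAWEK, M. & LÖWEN, H. (2001). Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials. *Phys. Rev. E* **63**, 031206.

LUND, J. & RUDEMO, M. (2000). Models for point processes observed with noise. *Biometrika* **87**, 235–249.

LUND, J. & THÖNNES, E. (2000). Perfect simulation of point processes given noisy observations. Preprint, 16 February 2000.

MICHELEN, M. & PERKINS, W. (2022). Strong spatial mixing for repulsive point processes. arXiv:2202.08753.

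OPENAI (2026). Approximate counting of common bases of two matroids. Preprint, github.com/openai/math.

SLY, A. (2010). Computational transition at the uniqueness threshold. In *Proc. 51st IEEE Symp. Foundations of Computer Science*, pages 287–296.

TAMASSIA, R. & TOLLIS, I. G. (1989). Planar grid embedding in linear time. *IEEE Trans. Circuits Syst.* **36**, 1230–1234.
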